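\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\L{\mathbb{L}}
\def\V{\mathbb{V}}
\def\Y{\mathbb{Y}}
\def\e{\varepsilon}
\def\ii{\mathrm{i}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}
\title[Fokker--Planck Dynamics with a Common Drift]{Fokker--Planck Dynamics on Star Graphs with a Common Drift: Simultaneous Exact Controllability and Blackwell's Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fokker--Planck equation, metric graphs, bilinear control, simultaneous controllability}

\begin{abstract}
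Populations that diffuse on the same network feel the same drift, and one would like to know how far they can be steered independently. We study this question for the Fokker--Planck equation on a star graph with at least three edges and absorbing ends. Consider any finite number of initial states and as many free trajectories, whose traces at the junction are linearly independent. We prove that the states of these trajectories at every time $\theta>0$ are simultaneously and exactly reachable if and only if one sub-Markov operator maps the initial states to the starting points of the trajectories. In that case they are reached in any time $T<\theta$, by a bounded drift that is constant in space on each edge. For a single density, we obtain on every such star global exact controllability, in any time, to every nonzero nonnegative free trajectory that starts with no more mass. For almost all edge lengths, the trace condition reduces to linear independence of the trajectories.
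\end{abstract}
\maketitle

\section{Introduction}

The Fokker--Planck equation on a metric graph governs the density of particles that diffuse through a network of channels under an applied drift. To steer the density, one acts on the drift. Before asking for the cheapest way to approach a target, it is natural to ask which targets can be reached.

Two restrictions make this question difficult. An actuator such as a pump or a voltage typically sets one velocity for a whole channel, so only finitely many functions of time are available. Moreover, when several populations share the network, the same drift acts on all of them. On an interval the second restriction is severe, because one-dimensional diffusions preserve order \cite{KM}. We show that a junction overcomes both restrictions.

\subsection{Literature review}

Kumari, Kenne, Djomegne and Mehra \cite{KKDM} formulated the bilinear optimal control problem for the Fokker--Planck equation on a star graph. They proved well-posedness, existence of optimal drifts and first-order conditions. We use their state equation, whose controllability they do not study.

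For one density on a Euclidean domain and a drift depending on space and time, controllability to equilibria was obtained in \cite{EKB} and local controllability to trajectories in \cite{DL}. With a scalar bilinear control, Alabau-Boussouira, Cannarsa and Urbani proved local exact controllability to eigensolutions \cite{ACU1}, and to the ground state for Fokker--Planck equations on an interval \cite{ACU2}. Cannarsa, Duca and Urbani \cite{CDU} extended this approach to the heat equation with a controlled potential on a network. They use a gap condition on the eigenvalues, which they verify for stars under arithmetic assumptions on the lengths. The semi-global results of these papers require a large time. Duca, Pozzoli and Urbani \cite{DPU} obtained small-time global exact controllability of a heat equation on the circle, from positive states to the ground state, by combining approximate and local exact controllability.

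All these results concern a single equation. The closest simultaneous result is that of Morancey and Nersesyan \cite{MN} for any number of bilinear Schr\"odinger equations. It holds in large time, between unitarily equivalent families. We know of no parabolic counterpart. In ours, unitary equivalence is replaced by the order that Blackwell introduced to compare statistical experiments \cite{Bl}, with loss of mass allowed.

The proof borrows several ideas: sorting with stacks \cite{Kn}, the moment method \cite{FR}, time iteration \cite{LR,Ma}, the generation of Lie brackets by fast oscillations \cite{KJ}, and the topological robustness known as solid controllability \cite{AS}. Quadratic terms were used to recover infinitely many directions of a specially constructed parabolic system in \cite{BM}.

\subsection{Problem Formulation}

Let $\mathcal G$ be a star with $N$ edges $(0,l_i)$ joined at $x=0$, and let $D_i>0$. The state equation of \cite{KKDM} is
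\begin{equation}\label{model}
\left\{\begin{aligned}
&\partial_t\rho_i-D_i\partial_x^2\rho_i-\partial_x(u_i\rho_i)=0\quad\text{in }(0,l_i)\times(0,T),\\
&\textstyle\sum_{i=1}^N(D_i\partial_x\rho_i+u_i\rho_i)(0,t)=0,\\
&\rho_1(0,t)=\dots=\rho_N(0,t),\qquad \rho_i(l_i,t)=0,
\end{aligned}\right.
\end{equation}
with a bounded measurable drift $u$. We write $P^u_tf$ for the solution with initial state $f$, and $S(t)=P^0_t$ for the free evolution. A drift is \emph{edgewise constant} if each $u_i$ depends on time only, that is, if $u\in L^\infty(0,T;\R^N)$.

Let $\L^p=L^p(\mathcal G)$, and let $f=(f^1,\dots,f^n)$ and $g=(g^1,\dots,g^n)$ belong to $(\L^2)^n$. Since \eqref{model} is smoothing, we take the targets on free trajectories. Given $T,\theta>0$, we look for one drift such that
\begin{equation}\label{goal}
P^u_Tf^j=S(\theta)g^j\qquad\text{for all }j=1,\dots,n.
\end{equation}
A linear operator $K$ on $\L^1$ is \emph{sub-Markov} if $K\varphi\ge0$ and $\int K\varphi\le\int\varphi$ for all $\varphi\ge0$. We write $f\succeq g$ if there is such an operator with $Kf^j=g^j$ for all $j$. We shall use the following condition on the values at the junction:
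\begin{equation}\tag{H}\label{H}
\text{the $n$ functions } t\mapsto (S(t)g^j)(0)\text{ are linearly independent on }(0,\infty).
\end{equation}

\subsection{Contribution}

For $N\ge3$ and arbitrary $l_i,D_i>0$, we prove the following.
\begin{itemize}
\item Under \eqref{H}, problem \eqref{goal} is solvable for every $\theta>0$, in some time and with some bounded drift, if and only if $f\succeq g$. It is then solvable for all $0<T<\theta$ with an edgewise constant drift (Theorem~\ref{main}). The number of scalar controls is $N$, however large $n$ is.
\item One nonnegative density can be steered exactly, in any time and by an edgewise constant drift, to any nonzero nonnegative free trajectory that starts with no more mass (Corollary~\ref{one}). No smallness, gap or arithmetic condition is needed.
\item If the numbers $l_i/\sqrt{D_i}$ have pairwise irrational ratios, then \eqref{H} just means that the $g^j$ are linearly independent. This is necessary when the $f^j$ are independent (Corollary~\ref{generic}).
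\end{itemize}

Section~\ref{prelim} fixes the notation. In Section~\ref{sorting}, the junction is used to approximate sub-Markov operators. Section~\ref{moment} solves a moment problem for all but finitely many modes. Section~\ref{local} realizes its solutions by oscillating drifts and handles the remaining modes by a fixed point argument. The main results are proved in Section~\ref{results}, and Section~\ref{conc} concludes.

\section{Preliminary results}\label{prelim}

\subsection*{Notations}
On edge $i$ we divide $x$ and $u_i$ by $\sqrt{D_i}$. The diffusivities become $1$ and the lengths become $\ell_i=l_i/\sqrt{D_i}$. Up to a constant factor, the original measure becomes $d\mu=\mu_i\,dx$ on edge $i$, where $\mu_i=\sqrt{D_i}/\sum_{i'}\sqrt{D_{i'}}$. From now on $\L^p=L^p(\mu)$, and $\|\cdot\|$, $(\cdot,\cdot)$ refer to $\L^2$ or $(\L^2)^n$. Operators act on $n$-tuples componentwise. A prime on a function denotes $\partial_x$, and $\mathbf 1=(1,\dots,1)\in\R^N$.

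Let $\V$ be the space of edgewise $H^1$ functions that are continuous at $0$ and vanish at the outer vertices, with norm $\|\varphi'\|$. For $\varphi\in\V$ put
\[
\langle Az,\varphi\rangle=\int z'\varphi'\,d\mu,\qquad \langle B(u)z,\varphi\rangle=-\int uz\varphi'\,d\mu,\qquad\langle\delta_0,\varphi\rangle=\varphi(0).
\]
These expressions are extended multilinearly to complex arguments. System \eqref{model} is the case $F=0$ of
\begin{equation}\label{abs}
\partial_tz+Az=B(u)z+F.
\end{equation}
By \cite[Theorem 3.2]{KKDM}, for $z(0)\in\L^2$ and $F\in L^2(0,T;\V^\star)$ this equation has a unique solution in $L^2(0,T;\V)\cap H^1(0,T;\V^\star)\subset C([0,T];\L^2)$, and
\begin{equation}\label{energy}
\sup_t\|z(t)\|\le C\big(\|z(0)\|+\|F\|_{L^2(0,T;\V^\star)}\big).
\end{equation}
The constant is uniform for bounded $T$ and $\|u\|_\infty$. Since $\|B(u)z\|_{\V^\star}\le\|u\|_\infty\|z\|$, the solution depends continuously on $z(0)$ and $u$.

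The operator $A$ is self-adjoint and positive on $\L^2$. Its domain consists of the edgewise $H^2$ functions in $\V$ with $\sum_i\mu_i\varphi_i'(0)=0$. Let $(\phi_k)_{k\ge1}$ be a real orthonormal eigenbasis, with nondecreasing eigenvalues $\lambda_k=\nu_k^2$. Weyl's law gives $\nu_k\ge k/C$. On edge $i$,
\begin{equation}\label{eig}
\phi_{k,i}(x)=c_{k,i}\sin\nu_k(\ell_i-x)=\phi_k(0)\cos\nu_kx+b_{k,i}\sin\nu_kx,\qquad b_{k,i}=\phi_{k,i}'(0)/\nu_k,
\end{equation}
and the normalization gives $|c_{k,i}|+|b_{k,i}|\le C$.

For $s>0$, the kernel $p_s(x,\tilde x)$ of $S(s)$ is smooth on each product of closed edges. We use a standard consequence of the strong maximum principle and Hopf's lemma. If $\tilde x$ ranges over a compact set containing no outer vertex, there is $c>0$ such that
\begin{equation}\label{hopf}
p_s(x,\tilde x)\ge c(\ell_i-x)\ \text{ for $x$ on edge }i,\qquad\int p_s(x,\tilde x)\,d\mu(x)\le1-c.
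\end{equation}

\begin{lemma}\label{L1}
For bounded $u$, the operator $P^u_T$ extends to a sub-Markov operator. If $z$ solves \eqref{abs} with $F=F_0+e(t)\delta_0$, where $F_0\in L^2(0,T;\L^2)$ and $e\in L^2(0,T)$, then
\[
\|z(T)\|_{\L^1}\le\|z(0)\|_{\L^1}+\int_0^T\big(\|F_0\|_{\L^1}+|e|\big)\,dt.
\]
\end{lemma}
\begin{proof}
Let $q$ solve the adjoint equation $-\partial_tq+Aq+uq'=0$, so that
\[
(z(T),q(T))=(z(0),q(0))+\int_0^T\langle F,q\rangle\,dt.
\]
For a constant $c\ge0$ we have $(q-c)^+\in\V$. Testing with this function and applying Gronwall's lemma shows that $q(T)\le c$ implies $q\le c$. The same holds for $-q$. Both claims follow by duality.
\end{proof}

\section{Approximation of sub-Markov operators}\label{sorting}

Let $i\ne i'$ be two edges and let $a,b>0$. Extending each component of $f$ by zero to $\R$, define the \emph{move} $\mathcal M=\mathcal M(i,i',a,b)$ by
\[
(\mathcal Mf)_i(x)=f_i(x+a),\qquad(\mathcal Mf)_{i'}(x)=f_{i'}(x-b)+\frac{\mu_ia}{\mu_{i'}b}\,f_i\big(a(1-x/b)\big),
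\]
the other components being unchanged. The move carries the mass in $(0,a)$ on edge $i$ to $(0,b)$ on edge $i'$. Whatever is pushed beyond $\ell_{i'}$ is lost. It is a sub-Markov operator, strongly continuous in $(a,b)$.

\begin{lemma}\label{move}
Let $u_i=a$, $u_{i'}=-b$, and $u=0$ on the other edges. Then $P^{u/\e}_\e f\to\mathcal Mf$ in $\L^1$ as $\e\to0$, uniformly for $(a,b,f)$ in compact subsets of $(0,\infty)^2\times\L^1$.
\end{lemma}
\begin{proof}
All the operators are contractions, so it suffices to treat one smooth $f$ with compact support in the open edges. In the time $s=t/\e\in[0,1]$, the equation is $\partial_s\rho=\e\rho''+u\rho'$. Define
\[
\tilde\rho_i(x,s)=f_i(x+as),\qquad\tilde\rho_{i'}(x,s)=f_{i'}(x-bs)+\frac{\mu_ia}{\mu_{i'}b}f_i\big(a(s-x/b)\big),
\]
and $\tilde\rho=f$ on the other edges. Then $\partial_s\tilde\rho=u\tilde\rho'$ and $\mu_ia\tilde\rho_i(0,s)=\mu_{i'}b\tilde\rho_{i'}(0,s)$.

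Put $h(s)=\tilde\rho_{i'}(0,s)$, and add to $\tilde\rho$ the boundary layers
\[
\big(h(s)-\tilde\rho_i(0,s)\big)e^{-ax/\e},\qquad-\tilde\rho_{i'}(\ell_{i'},s)e^{-b(\ell_{i'}-x)/\e},\qquad h(s)e^{-x/\sqrt\e}
\]
on edge $i$, on edge $i'$ and on the other edges, respectively. Each layer is multiplied by a fixed cutoff, equal to $1$ near its own end of the edge and to $0$ near the opposite end.

The sum takes values in $\V$. It equals $f$ at $s=0$ and is within $O(\sqrt\e)$ of $\mathcal Mf$ in $\L^1$ at $s=1$. The first two exponentials are annihilated by $\e\partial_x+u$. Hence the residual in the equation is $O(\sqrt\e)$ in $\L^1$, and the total flux at the junction is $O(\sqrt\e)$. These bounds are locally uniform in $(a,b)$, and Lemma~\ref{L1} gives the result.
\end{proof}

The next statement is the only place where a third edge is needed. Its continuity in a parameter will be essential.

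\begin{proposition}\label{approx}
Let $N\ge3$, $f\in(\L^2)^n$ and $t_*,\eta>0$. Let $y\mapsto K_y$ be a norm-continuous family of sub-Markov operators, indexed by a compact metric space. There is a continuous map $y\mapsto u_y\in L^\infty(0,t_*;\R^N)$ such that
\[
\|P^{u_y}_{t_*}f-S(t_*)K_yf\|\le\eta\qquad\text{for all }y.
\]
\end{proposition}
\begin{proof}
The argument has three steps.

\noindent\textbf{Step 1.} We discretize. Cut each edge into $d\ge2$ equal cells, and let $I_1,\dots,I_J$ be the cells that do not touch an outer vertex. Let $\tilde f$ equal the average of $f$ on each $I_\alpha$, and $0$ elsewhere. Then $\tilde f\to f$ in $\L^1$ as $d\to\infty$. For $1\le\alpha,\beta\le J$ put
\[
p_{\alpha\beta}(y)=\frac1{\mu(I_\alpha)}\int_{I_\beta}K_y1_{I_\alpha}\,d\mu,\qquad p_{\alpha0}=1-\sum_{\beta\ge1}p_{\alpha\beta}.
\]
The numbers $\tilde p_{\alpha\beta}=(1-1/d)p_{\alpha\beta}+1/(d(J+1))$, $0\le\beta\le J$, are positive, continuous in $y$, and sum to $1$ over $\beta$.

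Regard each edge as a stack of labelled intervals, called blocks, with its top at the junction. In the \emph{initial arrangement}, $I_\alpha$ is cut into blocks $(\alpha,\beta)$, $0\le\beta\le J$, of relative lengths $\tilde p_{\alpha\beta}(y)$. In the \emph{final arrangement}, $I_\beta$ is cut into $J$ equal blocks $(\alpha,\beta)$, $1\le\alpha\le J$, and the blocks $(\alpha,0)$ are absent.

\noindent\textbf{Step 2.} We pass from one arrangement to the other. If the top block of edge $i$ has length $a$, then $\mathcal M(i,i',a,b)$ puts it on top of edge $i'$ with length $b$. Provided the new stack fits in its edge, the mass of every block is preserved, and $\mathcal M(i',i,b,a)$ undoes the transfer.

Fix $\sigma>0$ with $J(J+1)\sigma<\min_i\ell_i/d$. Either arrangement can be sorted by the following transfers, all with $b=\sigma$. Move the blocks of edges $2,\dots,N$ to edge $1$, and then all blocks to edge $2$. By transfers between edges $2$ and $3$, any chosen block can now be exposed and sent to edge $1$. Repeating this, we stack the blocks on edge $1$ in any prescribed order. No stack overflows, because the outer cells were empty.

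Sort the initial arrangement so that the blocks $(\alpha,0)$ are on top. Move these blocks to edge $2$ and expel them by $\mathcal M(3,2,\ell_3,\ell_2)$, noting that edge $3$ is empty. Then run backwards the sorting that takes the final arrangement to the remaining stack.

Let $\mathcal N_y$ be the product of all these moves. Their number $Q$ and the edges they use do not depend on $y$, and their parameters are positive and continuous in $y$. The function $\mathcal N_y\tilde f$ vanishes on the outer cells, and
\[
\int_{I_\beta}\mathcal N_y\tilde f\,d\mu=\sum_\alpha\tilde p_{\alpha\beta}\int_{I_\alpha}\tilde f\,d\mu,\qquad
\int_{I_\beta}K_y\tilde f\,d\mu=\sum_\alpha p_{\alpha\beta}\int_{I_\alpha}\tilde f\,d\mu.
\]
A Lipschitz function $\varphi\in\V$ varies by $O(\|\varphi'\|_\infty/d)$ on each cell and has that size on the outer cells. Since $\sum_\beta|\tilde p_{\alpha\beta}-p_{\alpha\beta}|\le2/d$, we get
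\[
\Big|\int(\mathcal N_y\tilde f^j-K_y\tilde f^j)\,\varphi\,d\mu\Big|\le Cd^{-1}\|f^j\|_{\L^1}\|\varphi'\|_\infty.
\]
Taking $\varphi=S(t_*)\psi$ with $\|\psi\|=1$ gives
\[
\|S(t_*)(\mathcal N_y-K_y)f\|\le C\big(d^{-1}+\|f-\tilde f\|_{\L^1}\big).
\]
Fix $d$ so that this is at most $\eta/2$.

\noindent\textbf{Step 3.} Let $u_y$ be the concatenation of the $Q$ controls of Lemma~\ref{move}, each of duration $\e$, followed by $0$. The switching times do not depend on $y$, so $y\mapsto u_y$ is continuous. By Lemma~\ref{move} and induction on the moves, $P^{u_y}_{Q\e}f\to\mathcal N_yf$ in $\L^1$, uniformly in $y$. Also $S(t_*-Q\e)\to S(t_*)$ in the norm of operators from $\L^1$ to $\L^2$. It remains to take $\e$ small.
\end{proof}

\section{A moment problem along the target trajectory}\label{moment}

Throughout this section and the next, we fix $T,s>0$ and $g$ satisfying \eqref{H}. We set
\[
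\bar\rho^j(t)=S(t+s)g^j,\qquad r^j(t)=\bar\rho^j(0,t).
\]
The $r^j$ are analytic and linearly independent, so their Wronskian has only isolated zeros. Choose $t_*$ and $R_0\in(0,1]$ with $3R_0<t_*$ and $t_*+R_0<T$, such that the Wronskian does not vanish on $I_*=[t_*-R_0,t_*+R_0]$. The function $\bar\rho$ is holomorphic, with values in $D(A)^n$, near the complex disc $\mathbb D=\{|t-t_*|\le3R_0\}$. Constants may depend on all these data.

Define
\begin{equation}\label{w}
w_k^j(t)=\Big(\langle B(\mathbf1)\bar\rho^j(t),\phi_k\rangle,\ r^j(t)\phi_{k,1}'(0),\ \dots,\ r^j(t)\phi_{k,N}'(0)\Big).
\end{equation}
The first component is the linear effect of a uniform drift on mode $k$. The others will arise as quadratic effects in Lemma~\ref{osc}. Integrating by parts twice and using \eqref{eig}, we have on $\mathbb D$
\begin{equation}\label{first}
\langle B(\mathbf1)\bar\rho^j,\phi_k\rangle=r^j\phi_k(0)+\int(\bar\rho^j)'\phi_k\,d\mu=r^j\phi_k(0)+O(1/\nu_k).
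\end{equation}
In particular $|w^j_k|\le C\nu_k$ on $\mathbb D$.

\subsection{Separation of the modes}
Eigenvalues may be multiple or arbitrarily close. We separate nearby ones by the direction of $w_k^j$, and distant ones by an entire function.

\begin{lemma}\label{near}
There is $\gamma\in(0,1]$ with the following property. Put $\mathcal C_k=\{k':|\nu_{k'}-\nu_k|<\gamma\}$. For all large $k$ there is $\xi_k\in\R^{1+N}$, with $|\xi_k|\le C$, such that on $\mathbb D$ and for all $j$,
\[
\xi_k\cdot w_k^j=r^j+O(1/\nu_k),\qquad\xi_k\cdot w^j_{k'}=0\quad\text{for }k'\in\mathcal C_k\setminus\{k\}.
\]
\end{lemma}
\begin{proof}
Let $\eta\in(0,1)$ be a small constant, fixed below.

Suppose first that $|\phi_k(0)|\ge\eta$. By \eqref{eig}, $|\sin\nu_k\ell_i|\ge\eta/C$ for every $i$. Hence, for some $\gamma=\gamma(\eta)\le\eta$, no $\sin\nu\ell_i$ vanishes on the interval $|\nu-\nu_k|<\gamma$. An eigenfunction with frequency in this interval is determined by its frequency and its value at $0$. Its frequency solves $\sum_i\mu_i\cot\nu\ell_i=0$, and this sum is strictly decreasing on the interval. Therefore $\mathcal C_k=\{k\}$. By \eqref{first} we may take $\xi_k=(1/\phi_k(0),0,\dots,0)$.

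Suppose now that $|\phi_k(0)|<\eta$. By the first case, $|\phi_{k'}(0)|<\eta$ for every $k'\in\mathcal C_k$. Thus $\phi_{k',i}=b_{k',i}\sin\nu_kx+O(\eta)$, and orthonormality gives
\[
\frac12\sum_i\mu_i\ell_i\,b_{k',i}b_{k'',i}=\delta_{k'k''}+O(\eta+1/\nu_k),\qquad k',k''\in\mathcal C_k.
\]
Fix $\eta$ small and let $k$ be large. Then the Gram matrix, for this scalar product, of any $N+1$ or fewer of the vectors $b_{k'}\in\R^N$ is within $1/2$ of the identity. So $\mathcal C_k$ has at most $N$ elements, and there is $\beta_k\in\R^N$ with $|\beta_k|\le C$ and $\beta_k\cdot b_{k'}=\delta_{kk'}$ on $\mathcal C_k$. Take $\xi_k=(0,\beta_k/\nu_k)$.
\end{proof}

\begin{lemma}\label{far}
Let $M=2n+2$ and $\Delta_{kk'}=1+|\nu_k-\nu_{k'}|$. For all large $k$ there is an entire function $F_k$ with $F_k(\lambda_k)=1$ that vanishes to order at least $M$ at $\lambda_{k'}$ for every $k'\notin\mathcal C_k$. Moreover, for all $\lambda\in\mathbb C$, $p\ge0$ and $k'\ge1$,
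\begin{equation}\label{Fk}
|F_k(\lambda)|\le Ce^{C\sqrt{|\lambda|}},\qquad|F_k^{(p)}(\lambda_{k'})|\le C\Delta_{kk'}^{-M}(C/\nu_{k'})^p,
\end{equation}
with $C$ independent of $k$, $k'$ and $p$.
\end{lemma}
\begin{proof}
Let $L=\sum_i\ell_i$ and
\[
\Theta(\nu)=\sum_i\mu_i\cos\nu\ell_i\prod_{i'\ne i}\sin\nu\ell_{i'}.
\]
This function is even or odd, and it vanishes at every $\nu_k$. If $\phi_k(0)\ne0$, this is the Kirchhoff condition. If $\phi_k(0)=0$, that condition forces $\phi_k$ to be nonzero on at least two edges, so two of the sines vanish. Also $|\Theta(\nu)|\le e^{L|\Im\nu|}$, and $\Theta$ is a finite exponential sum in which $e^{\ii L\nu}$ has a nonzero coefficient.

Let $G_k(\zeta)$ be $\Theta(\nu_k+\zeta)$ divided by the monic polynomial formed with its zeros in $|\zeta|<\gamma$, counted with multiplicity. One of these zeros is $0$. Estimating directly for $|\zeta|\ge2$, and by the maximum principle for $|\zeta|\le2$, we get
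\begin{equation}\label{Gk}
|G_k(\zeta)|\le Ce^{L|\Im\zeta|}/(1+|\zeta|).
\end{equation}
We claim that $\inf_k|G_k(0)|>0$. Any sequence of indices has a subsequence along which $\Theta(\nu_k+\cdot)$ converges locally uniformly to a nonzero exponential sum. The degrees of the polynomials are then bounded. Along a further subsequence they converge, and $G_k\to G\not\equiv0$. As $G_k$ has no zero in $|\zeta|<\gamma$, Hurwitz's theorem gives $G(0)\ne0$. This proves the claim.

For $\nu_k\ge1$ define
\[
F_k(\nu^2)=\big(G_k(\nu-\nu_k)^M+G_k(-\nu-\nu_k)^M\big)/G_k(0)^M.
\]
The right-hand side is even and entire in $\nu$, so $F_k$ is entire. The second term vanishes to order at least $M$ at every $\nu_{k'}$, and the first does so for $k'\notin\mathcal C_k$. This gives the stated values, and \eqref{Gk} gives the first bound.

For the second bound, write $\lambda_{k'}+\zeta=\nu^2$ with $\Re\nu\ge0$. Then
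\[
|\nu-\nu_{k'}|\le|\zeta|/\nu_{k'},\qquad|\nu+\nu_k|\ge|\nu-\nu_k|,\qquad\Delta_{kk'}\le(1+|\nu-\nu_k|)e^{|\nu-\nu_{k'}|}.
\]
Hence $|F_k(\lambda_{k'}+\zeta)|\le C\Delta_{kk'}^{-M}e^{C|\zeta|/\nu_{k'}}$. This settles $p=0$. For $p\ge1$, apply Cauchy's estimate on the circle $|\zeta|=p\nu_{k'}$ and use $p!\le p^p$.
\end{proof}

\subsection{Solution of the moment problem}
The $n$ equations have the same spectrum. What distinguishes them is the time dependence of the $r^j$.

\begin{proposition}\label{mom}
There are $k_0$ and $C$ such that the following holds for all large $\Lambda$, with $\sigma=\Lambda^{-1/2}$, and all $t_c\in I_*$. Let $\mathcal I=\{k\ge k_0:\lambda_k\le\Lambda\}$. For every real array $d=(d_k^j)_{k\in\mathcal I,\,j\le n}$ there is $U\in C_c^\infty((t_c-2\sigma,t_c+2\sigma);\R^{1+N})$, linear in $d$, such that
\[
\int U(t)\cdot w_k^j(t)\,e^{\lambda_k(t-t_c)}\,dt=d_k^j\quad(k\in\mathcal I,\ j\le n),\qquad\|U\|_{C^4}\le e^{C\sqrt\Lambda}|d|.
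\]
\end{proposition}
\begin{proof}
For a real array $a=(a_k)_{k\in\mathcal I}$, with $a_k\in\R^n$, put
\[
o_a(t)=\sum_{k\in\mathcal I}\sum_ja_k^jw_k^j(t)e^{\lambda_k(t-t_c)}.
\]
Since $\#\mathcal I\le C\sqrt\Lambda$, we have
\begin{equation}\label{upper}
\sup_{|t-t_c|\le3\sigma}|o_a|\le e^{C\sqrt\Lambda}|a|.
\end{equation}
Here and below the suprema are over complex discs. In Steps 1 and 2 we prove that
\begin{equation}\label{obs}
|a|\le e^{C\sqrt\Lambda}\|o_a\|_{L^2(t_c-\sigma,t_c+\sigma)}.
\end{equation}
Normalize $\max_{k'}|a_{k'}|=1$, and let the maximum be attained at $k$.

\noindent\textbf{Step 1.} We isolate mode $k$. By \eqref{Fk}, the $p$-th Taylor coefficient of $F_k$ at $0$ is at most $C^{p+1}/(p!)^2$. Thus $F_k(\partial_t)$ acts on holomorphic functions, and Cauchy's estimates and Leibniz' rule give
\begin{equation}\label{inf}
|F_k(\partial_t)\psi(t)|\le Ce^{C/\sigma}\sup_{|\tilde t-t|\le\sigma/2}|\psi(\tilde t)|,\qquad
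F_k(\partial_t)(e^{\lambda t}\psi)=e^{\lambda t}\sum_{p\ge0}F_k^{(p)}(\lambda)\frac{\partial_t^p\psi}{p!}.
\end{equation}
Set $\psi_{k'}=\sum_ja^j_{k'}\,\xi_k\cdot w_{k'}^j$ and $Y_{k'}=\sum_pF_k^{(p)}(\lambda_{k'})\partial_t^p\psi_{k'}/p!$. Then
\[
Y(t):=e^{-\lambda_k(t-t_c)}F_k(\partial_t)(\xi_k\cdot o_a)(t)=\sum_{k'\in\mathcal I}e^{(\lambda_{k'}-\lambda_k)(t-t_c)}Y_{k'}(t).
\]
On $|t-t_c|\le R_0$ we have $|\partial_t^p\psi_{k'}|/p!\le C\nu_{k'}R_0^{-p}$, and the factor $\nu_{k'}$ can be dropped for $k'=k$. If $k_0$ is large, the series defining $Y_{k'}$ converge geometrically by \eqref{Fk}. On this disc, Lemmas~\ref{near} and~\ref{far} therefore give
\[
Y_k=\sum_ja_k^jr^j+O(1/\nu_k),\qquad Y_{k'}=0\ \ (k'\in\mathcal C_k\setminus\{k\}),\qquad|Y_{k'}|\le C\nu_{k'}^{1-M}\Delta_{kk'}^{-M}\ \ (k'\notin\mathcal C_k).
\]
Note that $|\lambda_{k'}-\lambda_k|\le3\nu_{k'}\Delta_{kk'}^2$. So a term with $k'\notin\mathcal C_k$ contributes at most
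\[
C(\nu_{k'}\Delta_{kk'}^2)^{n-1}\nu_{k'}^{1-M}\Delta_{kk'}^{-M}\le C\nu_{k'}^{-2}
\]
to each derivative of $Y$ at $t_c$ of order less than $n$. Summing over $k'\ge k_0$, we obtain
\[
\partial_t^pY(t_c)=\sum_ja_k^j\,\partial_t^pr^j(t_c)+O(1/k_0),\qquad0\le p<n,
\]
with constants independent of $k_0$, $\Lambda$ and $t_c$. The Wronskian matrix is uniformly invertible on $I_*$, and $|a_k|=1$. We can therefore fix $k_0$ so that $\max_{p<n}|\partial_t^pY(t_c)|\ge1/C$.

\noindent\textbf{Step 2.} Cauchy's estimate on $|t-t_c|\le\sigma/2$ and \eqref{inf} now yield
\begin{equation}\label{disc}
1\le e^{C\sqrt\Lambda}\sup_{|t-t_c|\le\sigma}|o_a|.
\end{equation}
There is $\vartheta\in(0,1)$ such that every $\psi$ holomorphic near $\{|t|\le2\}$ satisfies
\[
\sup_{|t|\le1}|\psi|\le C\|\psi\|_{L^2(-1,1)}^{\vartheta}\sup_{|t|\le2}|\psi|^{1-\vartheta}.
\]
This follows from the two-constants theorem in the disc slit along $[-1,1]$, the inequality $\|\psi\|_\infty^2\le C\|\psi\|_{L^2}\|\psi\|_{H^1}$ on the slit, and Cauchy's estimate. Apply it to the components of $t\mapsto o_a(t_c+\sigma t)$. Together with \eqref{upper}, \eqref{disc} and $|a|^2\le C\sqrt\Lambda$, it gives \eqref{obs}.

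\noindent\textbf{Step 3.} Fix $\chi\in C_c^\infty(-2,2)$ with $\chi\ge0$ and $\chi=1$ on $[-1,1]$. Take $U(t)=\chi((t-t_c)/\sigma)\,o_a(t)$. The moment equations read $\Gamma a=d$, where $\Gamma$ is symmetric and
\[
a\cdot\Gamma a=\int\chi\big((t-t_c)/\sigma\big)|o_a|^2\,dt\ge e^{-C\sqrt\Lambda}|a|^2
\]
by \eqref{obs}. Thus $a=\Gamma^{-1}d$ solves them. The $C^4$ bound follows from \eqref{upper} and Cauchy's estimates.
\end{proof}

\section{Exact steering near the target trajectory}\label{local}

\subsection{Oscillating drifts}
Let $[t_0,t_1]\subset I_*$, with $\tau=t_1-t_0\le1$. For $U=(v,h_1,\dots,h_N)$ supported in $[t_0,t_0+\tau/2]$, define $\mathcal LU\in(\L^2)^n$ by
\begin{equation}\label{defL}
((\mathcal LU)^j,\varphi)=\int\Big(v\,\langle B(\mathbf1)\bar\rho^j,q\rangle+r^j\sum_ih_i\,q_i'(0,t)\Big)dt,\qquad q(t)=S(t_1-t)\varphi.
\end{equation}
On the support of $U$ we have $\|Aq\|\le C\tau^{-1}\|\varphi\|$ and $\|A\partial_tq\|\le C\tau^{-2}\|\varphi\|$. Hence $\|\mathcal LU\|\le C\tau^{-1}\|U\|_\infty$. In the same way, the component of $\mathcal LU$ on the modes with $\lambda_k>\Lambda$ has norm at most $C\tau^{-1}e^{-\Lambda\tau/4}\|U\|_\infty$. Also
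\begin{equation}\label{Lk}
((\mathcal LU)^j,\phi_k)=\int e^{-\lambda_k(t_1-t)}\,U\cdot w_k^j\,dt.
\end{equation}
For a drift $u$, let $z_1[u]$ and $z_2[u]$ vanish at $t_0$ and solve
\[
\partial_tz_1+Az_1=B(u)\bar\rho,\qquad\partial_tz_2+Az_2=B(u)z_1.
\]
Clearly $z_1[v\mathbf1](t_1)=\mathcal L(v,0)$. The next lemma produces $\mathcal L(0,h)$.

\begin{lemma}\label{osc}
Let $\alpha$ and $\beta_1,\dots,\beta_N$ be real functions in $C_c^\infty(t_0,t_0+\tau/2)$, and let $\omega\ge1$. Put
\[
c=\alpha\mathbf1+\ii\beta,\qquad u=\Re(ce^{\ii\omega t}),\qquad h_i=\frac{\mu_i\alpha\beta_i}{2\omega}.
\]
Then
\[
\|z_1[u](t_1)\|\le C\omega^{-4}\|c\|_{C^4},\qquad\|z_2[u](t_1)-\mathcal L(0,h)\|\le C\tau^{-2}\omega^{-5/4}\|c\|_{C^2}^2.
\]
\end{lemma}
\begin{proof}
We omit the index $j$.

\noindent\textbf{Step 1.} Put $R=(A+\ii\omega)^{-1}$, $F=B(c)\bar\rho$ and $\mathcal JF(t)=\int_{t_0}^te^{-(t-\tilde t)(A+\ii\omega)}F(\tilde t)\,d\tilde t$. Then $z_1=\Re(e^{\ii\omega t}X)$ with $X=\mathcal JF$.

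By \eqref{energy}, $\mathcal J$ is bounded from $L^2(\V^\star)$ to $C(\L^2)$, uniformly in $\omega$. The norm of $R$ is at most $\omega^{-1}$ on $\L^2$, and at most $\omega^{-1/2}$ from $\V^\star$ to $\L^2$. Integration by parts gives $\mathcal JF=RF-R\mathcal J\partial_tF$. Since $F$ vanishes near $t_1$, we get $X(t_1)=R^4(\mathcal J\partial_t^4F)(t_1)$, which proves the first estimate. Two integrations by parts give, for all $t$,
\begin{equation}\label{X}
\|X-RF\|\le C\omega^{-3/2}\|c\|_{C^2}.
\end{equation}

\noindent\textbf{Step 2.} Integration by parts in space gives $F=c\bar\rho'+\hat c\,r\,\delta_0$, where $\hat c=\sum_i\mu_ic_i$.

The operator $\ii\omega R-I=-AR$ has norm at most $1$ on $\L^2$, and at most $\omega^{-1/2}$ from $\V$ to $\L^2$. Cutting off within distance $\omega^{-1/2}$ of the vertices splits $c\bar\rho'$ into two parts. One has size $C|c|\omega^{-1/4}$ in $\L^2$, and the other has size $C|c|\omega^{1/4}$ in $\V$. Therefore
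\[
\|\ii\omega R(c\bar\rho')-c\bar\rho'\|\le C|c|\omega^{-1/4}.
\]
With $\kappa=e^{\ii\pi/4}\sqrt\omega$, we have explicitly
\[
\ii\omega(R\delta_0)_i(x)=\frac{\kappa}{\sum_{i'}\mu_{i'}\coth\kappa\ell_{i'}}\,\frac{\sinh\kappa(\ell_i-x)}{\sinh\kappa\ell_i}=\kappa e^{-\kappa x}+O(e^{-\sqrt\omega/C}).
\]
Moreover $\int_0^{\ell_i}\kappa e^{-\kappa x}q_i'\,dx=q_i'(0)+O(\omega^{-1/4}\|Aq\|)$, by one integration by parts. Combining these facts with \eqref{X}, we obtain for $b\in\mathbb C^N$
\begin{equation}\label{Q}
\ii\omega\langle B(b)X,q\rangle=-\mathcal Q(b)+O\big(\omega^{-1/4}|b|\,\|c\|_{C^2}\|Aq\|\big),
\end{equation}
where
\[
\mathcal Q(b)=\int bc\,\bar\rho'q'\,d\mu+\hat c\,r\sum_i\mu_ib_iq_i'(0).
\]

\noindent\textbf{Step 3.} Let $\varphi$ be real with $\|\varphi\|=1$, and write $c^*=\alpha\mathbf1-\ii\beta$. By \eqref{Q},
\begin{align*}
(z_2(t_1),\varphi)&=\frac12\Re\int\Big(\langle B(c^*)X,q\rangle+e^{2\ii\omega t}\langle B(c)X,q\rangle\Big)dt\\
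&=-\frac1{2\omega}\Im\int\Big(\mathcal Q(c^*)+e^{2\ii\omega t}\mathcal Q(c)\Big)dt+O\big(\tau^{-1}\omega^{-5/4}\|c\|_{C^2}^2\big).
\end{align*}
After an integration by parts in time, the oscillating term contributes $O(\tau^{-2}\omega^{-2}\|c\|^2_{C^1})$. The space integral in $\mathcal Q(c^*)$ is real. Since $\sum_i\mu_iq_i'(0)=0$ and $\Re\hat c=\alpha$, we find
\[
\Im\mathcal Q(c^*)=-\alpha r\sum_i\mu_i\beta_iq_i'(0)=-2\omega r\sum_ih_iq_i'(0).
\]
Comparison with \eqref{defL} proves the second estimate.
\end{proof}

\subsection{The iteration}
Let $\Y=(\operatorname{span}\{\phi_k:k<k_0\})^n$, and let $\Pi$ be the orthogonal projection onto $\Y$. Write $\Pi^\perp=I-\Pi$, and let $\Y(a)$ be the closed ball of radius $a$ in $\Y$.

\begin{lemma}\label{step}
Let $\e>0$ be small enough, $E=\log(1/\e)$, $\tau=E^{-1/4}$ and $[t_0,t_0+\tau]\subset I_*$. To every $z_0\in(\L^2)^n$ with $\|\Pi^\perp z_0\|\le\e$ and $\|\Pi z_0\|\le\e^{0.9}$ one can assign, continuously, an edgewise constant drift with $\|u\|_\infty\le1$ and the following property. It takes $\bar\rho(t_0)+z_0$ at time $t_0$ to $\bar\rho(t_0+\tau)+\Psi(z_0)$ at time $t_0+\tau$, where $\Psi$ is continuous and
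\[
\|\Pi^\perp\Psi(z_0)\|\le\e^{1.01},\qquad\|\Pi\Psi(z_0)-S(\tau)\Pi z_0\|\le\e^{0.95}.
\]
\end{lemma}
\begin{proof}
Take $\Lambda=E^{3/2}$, $\sigma=E^{-3/4}$ and $t_c=t_0+3\sigma$. For small $\e$ we have $6\sigma\le\tau/2$. Write $a\lessapprox b$ if $a\le e^{CE^{3/4}}b$. This factor is smaller than any negative power of $\e$ as $\e\to0$.

Let $U=(v,h)$ be given by Proposition~\ref{mom} for $d_k^j=-e^{-\lambda_k(t_c-t_0)}(z_0^j,\phi_k)$. Then $\|U\|_{C^4}\lessapprox\e$. By \eqref{Lk}, the modes $k\in\mathcal I$ of $S(\tau)z_0+\mathcal LU$ vanish. Since $\Lambda\tau=E^{5/4}$, it follows that
\begin{equation}\label{lin}
\|\Pi^\perp(S(\tau)z_0+\mathcal LU)\|\le\e^2,\qquad\|\mathcal LU\|\lessapprox\e.
\end{equation}

Fix $\tilde\chi\in C_c^\infty(-3,3)$ equal to $1$ on $[-2,2]$, and set
\[
\omega=\e^{-1/5},\qquad\alpha(t)=\sqrt{2\omega\e}\;\tilde\chi\Big(\frac{t-t_c}\sigma\Big),\qquad\beta_i=\sqrt{\frac{2\omega}\e}\,\frac{h_i}{\mu_i}.
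\]
Then $\mu_i\alpha\beta_i/(2\omega)=h_i$, and $c=\alpha\mathbf1+\ii\beta$ satisfies $\|c\|_{C^4}\lessapprox\e^{2/5}$. Define
\[
u=v\mathbf1+\tilde u,\qquad\tilde u=\Re(ce^{\ii\omega t}).
\]
This drift is affine in $z_0$, and $\|u\|_\infty\lessapprox\e^{2/5}$.

Write the solution as $\bar\rho+S(t-t_0)z_0+z_1[u]+z_2[u]+z_3$. The remainder $z_3$ vanishes at $t_0$ and solves \eqref{abs} with $F=B(u)(S(t-t_0)z_0+z_2[u])$. By \eqref{energy},
\begin{align*}
\|z_3\|&\le C\big(\|u\|_\infty\|z_0\|+\|u\|_\infty^3\big)\lessapprox\e^{6/5},\\
\|z_2[u]-z_2[\tilde u]\|&\le C\|v\|_\infty\big(\|v\|_\infty+\|\tilde u\|_\infty\big)\lessapprox\e^{7/5}.
\end{align*}
At time $t_0+\tau$, Lemma~\ref{osc} gives $\|z_1[\tilde u]\|\lessapprox\e^{6/5}$ and $\|z_2[\tilde u]-\mathcal L(0,h)\|\lessapprox\e^{21/20}$. Hence
\[
\|\Psi(z_0)-S(\tau)z_0-\mathcal LU\|\lessapprox\e^{21/20}.
\]
With \eqref{lin}, this proves both estimates for small $\e$, uniformly in $t_0$.
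\end{proof}

The modes in $\Y$ are not controlled in Lemma~\ref{step}. Instead, we choose their initial values so that they vanish in the limit.

\begin{proposition}\label{hit}
Let $\e>0$ be small enough. Let $Z:\Y(2\e^{0.9})\to(\L^2)^n$ be continuous, with $\|Z(y)-y\|\le\e$ for all $y$. Then there are $y$ and $u\in L^\infty(t_*,T;\R^N)$ such that $u$ steers $\bar\rho(t_*)+Z(y)$ exactly to $\bar\rho(T)$.
\end{proposition}
\begin{proof}
Put $\e_0=\e$, $\e_{m+1}=\e_m^{1.01}$, $\tau_m=(\log(1/\e_m))^{-1/4}$, $t_0=t_*$ and $t_{m+1}=t_m+\tau_m$. The $\tau_m$ decrease geometrically. For small $\e$ we thus have $t_\infty=\lim t_m\le t_*+R_0$, and $S(-\tau_m)$ has norm at most $2$ on $\Y$. Let $\Psi_m$ be the map of Lemma~\ref{step} for $\e_m$ and $[t_m,t_{m+1}]$.

Consider the set
\[
\mathcal K=\Y(2\e^{0.9})\times\prod_{m\ge0}\Y(\e_m^{0.9}),
\]
which is convex and compact in the product topology. Given $(y,y_0,y_1,\dots)\in\mathcal K$, define
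\[
x_0=\Pi^\perp Z(y),\qquad x_{m+1}=\Pi^\perp\Psi_m(x_m+y_m).
\]
By induction $\|x_m\|\le\e_m$, so these are well defined. Next put
\[
\tilde y=y_0-(\Pi Z(y)-y),\qquad\tilde y_m=S(-\tau_m)\big(y_{m+1}-\Pi\Psi_m(x_m+y_m)+S(\tau_m)y_m\big).
\]
For small $\e$,
\[
\|\tilde y\|\le\e^{0.9}+\e\le2\e^{0.9},\qquad\|\tilde y_m\|\le2(\e_m^{0.909}+\e_m^{0.95})\le\e_m^{0.9}.
\]
We have therefore defined a map from $\mathcal K$ to itself. It is continuous, because each new coordinate is a continuous function of finitely many old ones. By the Schauder--Tychonoff theorem it has a fixed point.

At the fixed point, $Z(y)=x_0+y_0$ and $\Psi_m(x_m+y_m)=x_{m+1}+y_{m+1}$ for all $m$. Concatenate the corresponding drifts, and set $u=0$ on $[t_\infty,T]$. Then $\|u\|_\infty\le1$, and the solution starting from $\bar\rho(t_*)+Z(y)$ satisfies $\rho(t_m)-\bar\rho(t_m)=x_m+y_m\to0$. Since it is continuous in $\L^2$, we get $\rho(t_\infty)=\bar\rho(t_\infty)$, and hence $\rho(T)=\bar\rho(T)$.
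\end{proof}

\section{Simultaneous exact controllability}\label{results}

\begin{theorem}\label{main}
Let $N\ge3$, $n\ge1$ and $f,g\in(\L^2)^n$, and assume that $g$ satisfies \eqref{H}. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $0<T<\theta$ there is $u\in L^\infty(0,T;\R^N)$ such that $P^u_Tf^j=S(\theta)g^j$ for all $j$.
\item[(ii)] For every $\theta>0$ there are $T>0$ and a bounded drift $u(x,t)$ such that $P^u_Tf^j=S(\theta)g^j$ for all $j$.
\item[(iii)] $f\succeq g$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii).

\noindent\textbf{Step 1.} Assume (ii). By Lemma~\ref{L1} there are sub-Markov operators $K_m$ with $K_mf=S(1/m)g\to g$. The spaces $\L^1$ and $C(\mathcal G)$ are separable. So along a subsequence, $K_m\varphi$ converges weakly-$\star$ to a measure $\tilde K\varphi$ for every $\varphi\in\L^1$. The map $\tilde K$ is linear and positive, does not increase mass, and sends $f^j$ to $g^j\,d\mu$. Let $K\varphi$ be the density of the absolutely continuous part of $\tilde K\varphi$. Then $K$ is sub-Markov and $Kf=g$, which is (iii). This step does not use \eqref{H}.

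\noindent\textbf{Step 2.} Assume that $Kf=g$ with $K$ sub-Markov, and let $0<T<\theta$. Put $s=\theta-T$, and take $\bar\rho$, $t_*$ and $\Y$ from Sections~\ref{moment} and~\ref{local}.

By \eqref{H} the $g^j$ are linearly independent. So there are smooth functions $\zeta^j$, compactly supported in the open edges, with $(\zeta^j,g^{j'})=\delta_{jj'}$. For $y\in\Y$ define
\[
K_y\varphi=S(s)K\varphi+\sum_j\Big(\int\zeta^jK\varphi\,d\mu\Big)S(-t_*)y^j.
\]
This is $K$ followed by the integral operator with kernel
\[
p_s(x,\tilde x)+\sum_j(S(-t_*)y^j)(x)\,\zeta^j(\tilde x).
\]
As $\Y$ is finite-dimensional, $|S(-t_*)y^j|\le C\|y\|(\ell_i-x)$ on edge $i$. By \eqref{hopf}, $K_y$ is therefore sub-Markov for small $y$. Moreover
\[
S(t_*)K_yf=S(t_*+s)g+y=\bar\rho(t_*)+y.
\]

\noindent\textbf{Step 3.} Fix $\e$ so small that Proposition~\ref{hit} applies and $K_y$ is sub-Markov on $\Y(2\e^{0.9})$. Proposition~\ref{approx}, with $\eta=\e$, gives drifts $u_y$ such that $Z(y)=P^{u_y}_{t_*}f-\bar\rho(t_*)$ is continuous and $\|Z(y)-y\|\le\e$. Take $y$ and $u$ from Proposition~\ref{hit}. The drift $u_y$, followed by $u$, steers $f$ to $\bar\rho(T)=S(\theta)g$. This proves (i).
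\end{proof}

For one density, both \eqref{H} and the restriction $T<\theta$ disappear.

\begin{corollary}\label{one}
Let $N\ge3$, and let $f,g\in\L^2$ be nonnegative with $0<\int g\,d\mu\le\int f\,d\mu$. For all $T,\theta>0$, and in particular for $\theta=T$, there is $u\in L^\infty(0,T;\R^N)$ with $P^u_Tf=S(\theta)g$.
\end{corollary}
\begin{proof}
By \eqref{hopf}, $\tilde g=S(\theta/2)g$ satisfies \eqref{H} and has strictly less mass than $f$. Choose $0<T_1<\min(T,\theta/2)$. On $(0,T-T_1)$ apply the inward drift $u=a\mathbf1$, with $a$ large.

Let $\varphi_i=1-\chi_i(x)e^{-a(\ell_i-x)}$, where the cutoff $\chi_i$ takes values in $[0,1]$, vanishes near $0$ and equals $1$ near $\ell_i$. Then $\varphi\in D(A)$ and
\[
\frac d{dt}\int\rho\varphi\,d\mu=\int\rho\,(\varphi''-a\varphi')\,d\mu=O(e^{-a/C}).
\]
Also $0\le\varphi\le1$, and $\varphi\to1$ almost everywhere as $a\to\infty$. So for large $a$, the state $\tilde f=\rho(T-T_1)$ has more mass than $\tilde g$. The operator $\psi\mapsto\tilde g\int\psi\,d\mu/\int\tilde f\,d\mu$ shows that $\tilde f\succeq\tilde g$. By Theorem~\ref{main}, $\tilde f$ can be steered to $S(\theta/2)\tilde g=S(\theta)g$ in time $T_1$.
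\end{proof}

\begin{corollary}\label{generic}
Let $N\ge3$ and $\ell_i/\ell_{i'}\notin\mathbb Q$ for $i\ne i'$. Then \eqref{H} holds if and only if the $g^j$ are linearly independent. If $f^1,\dots,f^n\in\L^2$ are linearly independent and $g\in(\L^2)^n$ is arbitrary, property \textup{(i)} of Theorem~\ref{main} holds if and only if the $g^j$ are linearly independent and $f\succeq g$.
\end{corollary}
\begin{proof}
We saw in the proof of Lemma~\ref{far} that an eigenfunction vanishing at $0$ forces $\sin\nu\ell_i=0$ on two edges. This is now impossible. Hence $\phi_k(0)\ne0$ for all $k$, and all eigenvalues are simple. By uniqueness for Dirichlet series,
\[
(S(t)\psi)(0)=\sum_ke^{-\lambda_kt}(\psi,\phi_k)\phi_k(0)
\]
vanishes identically only if $\psi=0$. This proves the first claim.

By Theorem~\ref{main}, it remains to see that (i) forces the $g^j$ to be independent. It is enough that $P^u_T$ be injective. If $\rho$ is a solution, then $w=A^{-1/2}\rho$ belongs to $L^2(0,T;D(A))\cap H^1(0,T;\L^2)$ and satisfies $\|\partial_tw+Aw\|\le\|u\|_\infty\|A^{1/2}w\|$. By the backward uniqueness theorem of \cite{LM}, such a function vanishes identically if $w(T)=0$.
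\end{proof}

\begin{example}
Take $N=3$, $D_i=1$ and $(l_1,l_2,l_3)=(1,\sqrt2,\sqrt3)$. Let $f^1,\dots,f^n\in\L^2$ be probability densities with disjoint supports, and let $g^1,\dots,g^n\in\L^2$ be any linearly independent probability densities. The operator $K\varphi=\sum_jg^j\int_{\{f^j>0\}}\varphi\,d\mu$ shows that $f\succeq g$. Thus, for every $n$ and all $0<T<\theta$, three bounded scalar controls steer each $f^j$ exactly to $S(\theta)g^j$ in time $T$. For instance, $g$ may be any permutation of $f$.
\end{example}

\begin{remark}\leavevmode
\begin{enumerate}
\item Three edges are needed in Theorem~\ref{main}. For $N=2$ the graph is an interval, and the number of sign changes of $\rho^1-\rho^2$ cannot increase, by the total positivity of one-dimensional diffusions \cite{KM}. Two populations that start side by side cannot be interlaced, although (iii) allows it.
\item Every edge must be controlled. If $u_i\equiv0$ and $f\ge0$, then $(P_T^uf)_i$ dominates the Dirichlet heat flow of $f_i$ on that edge, which tends to $f_i$ as $T\to0$. So (i) would force $(S(\theta)g)_i\ge f_i$.
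\item The bound on the drift depends on $f$, $g$, $T$ and $\theta$. For the problem of \cite{KKDM}, Corollary~\ref{one} shows that the terminal tracking term can be made zero for the targets it covers, provided the admissible box is wide enough. Nothing is claimed for a box fixed in advance.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{conc}
On a star with at least three edges and absorbing ends, and under condition \eqref{H}, Blackwell's order decides whether all the states of a finite family of free trajectories can be reached exactly with a common drift. When they can, one bounded scalar control per edge suffices, in arbitrarily short time. Condition \eqref{H} is automatic for one nonzero nonnegative density, and it amounts to linear independence for almost all lengths. We do not know whether linear independence suffices for all lengths, or whether $T=\theta$ is always possible when $n\ge2$. Reflecting ends are not covered, since \eqref{first} uses the vanishing of the density at the outer vertices.

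\end{document}
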